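\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\bbz{\mathbb Z}

\begin{document}

\title{Local asymptotics for the longest increasing subsequence and the RSK shape of a Markov random word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a word of length $n$ generated by an irreducible Markov chain on a fixed ordered alphabet of $m\ge2$ letters, with any initial law, and with a transition matrix $P$ such that $PP^\top$ is irreducible. This covers all irreducible aperiodic chains which are binary, cyclic or reversible. We prove a local limit theorem for the shape of the associated RSK Young diagram: multiplied by $n^{(m-1)/2}$, the probability of each shape is uniformly within $O(n^{-1/2}(\log n)^\kappa)$ of the corresponding value of a continuous density, where $\kappa$ depends only on $m$. The same rate holds in total variation, and in the local limit theorem for the length of the longest weakly increasing subsequence. The exponent $1/2$ cannot be improved in general. In particular, Kuperberg's conjecture holds in its local form for irreducible aperiodic cyclic chains on three letters.
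\end{abstract}

\section{Introduction}

The Robinson--Schensted--Knuth (RSK) correspondence attaches to a word $X_1\cdots X_n$ in the letters $1<\cdots<m$ a Young diagram with rows $R_n=(R^1_n,\dots,R^m_n)$. Its top row $R_n^1$ is the length $LI_n$ of a longest weakly increasing subsequence. For iid uniform letters, the fluctuations of $R_n$ are those of the spectrum of the traceless Gaussian Unitary Ensemble (GUE), by the work of Tracy and Widom \cite{TW} and of Johansson \cite{Jo}; see \cite{ITW} for non-uniform letters. Johansson's theorem is \emph{local}: the probabilities of the individual shapes, multiplied by $n^{(m-1)/2}$, approach the eigenvalue density. Kuperberg \cite[Conjecture 7]{Ku} conjectured the same local convergence for words generated by a cyclic (circulant) Markov chain, and Chistyakov and G\"otze \cite{ChG} proved his conjecture for two letters.

Later work on Markov words concerns convergence in law. Houdr\'e and Litherland \cite{HL1} found the limiting law of $LI_n$, and of $R_n$, for every stationary binary chain. In \cite{HL2} they expressed the limit as a Brownian functional for every finite alphabet. They showed that for aperiodic cyclic chains it is the traceless GUE spectrum when $m=3$, but not always when $m\ge4$. Recently, Houdr\'e and Kidonakis \cite{HK} studied when this functional has a Gaussian matrix representation, and gave three-letter chains for which no $3\times3$ representation exists. For iid letters, rates in the Kolmogorov distance were derived from strong approximations by Houdr\'e and Talata \cite{HT} and by Deslandes and Houdr\'e \cite{DH}. Such rates do not by themselves give a local theorem, since a typical shape has probability of order $n^{-(m-1)/2}$. To our knowledge, no local theorem was known for dependent Markov letters with $m\ge3$, even in the cyclic three-letter case.

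We prove such a theorem, with a rate. Let $P=(p_{ab})$ be the transition matrix, $\pi$ the stationary distribution, and $\pi^*$ the decreasing rearrangement of $\pi$. Our assumption is that
\begin{equation}\label{hyp}
P\ \text{and}\ PP^\top\ \text{are irreducible.}
\end{equation}
Under \eqref{hyp}, Theorem \ref{main} shows that the limiting law has a continuous density $f$ and that, uniformly in the shape $\lambda$ and in the initial law,
\[
n^{(m-1)/2}\,\bbp(R_n=\lambda)=f\Big(\frac{\lambda-n\pi^*}{\sqrt n}\Big)+O\Big(\frac{(\log n)^\kappa}{\sqrt n}\Big).
\]
For irreducible aperiodic binary chains this strengthens the main theorem of \cite{HL1}. We claim no novelty for local convergence in the iid case or in the symmetric binary case.

The second half of \eqref{hyp} says that one gets a connected graph by joining two letters whenever they have a common possible successor. It forces aperiodicity, and it makes the letter counts fluctuate in all $m-1$ available directions. An irreducible aperiodic chain satisfies it if its diagonal is positive, since $p_{ab}>0$ then joins $a$ to $b$. It does so if it is reversible, and in particular if it is binary, since $PP^\top$ then has the same zero entries as $P^2$. It also does so if it is cyclic, since $P$ is then normal and $1$ is a simple eigenvalue of the symmetric stochastic matrix $PP^\top$. The assumption cannot be replaced by irreducibility and aperiodicity alone (Remark \ref{degenerate}).

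The proof uses no formula for the law of $R_n$. Near the end of the word, the shape usually evolves as a permuted vector of letter counts, and this smooths its law. The difficulty is to control the exceptions at the scale of a single shape. Section 2 gives an exchange property, from which Section 3 derives the required estimate, Proposition \ref{key}. Section 4 then compares the chain with Brownian motion, one dyadic scale at a time. Smoothing by a short terminal Gaussian increment is an idea of Fournier and Printems \cite{FP}, developed further by Bally and Caramellino \cite{BC}. The coupling we use is due to Bashtova and Shashkin \cite{BS}, who build on Merlev\`ede and Rio \cite{MR}.

Throughout, $d=m-1$ and $H=\{x\in\bbr^m:\sum_a x_a=0\}$. The positive constants $C,c$ depend only on $P$, the exponent $\kappa$ depends only on $m$, and all three may change from line to line.

\section{Combinatorics}

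The statements of this section are pathwise. For $x\in\bbr^m$ and a set of letters $A$, write $x_A=\sum_{a\in A}x_a$. For two sets of $k$ letters, write $A\preceq A'$ if
\[
|A\cap[1,a]|\ge|A'\cap[1,a]|\qquad\text{for all }a.
\]
Equivalently, for each $j$, the $j$th smallest element of $A$ is at most that of $A'$. A \emph{$k$-route} on $[s,t)$ is a right-continuous step function $\gamma$, with values in the $k$-sets, which is nondecreasing for $\preceq$. It has fewer than $m^2$ jumps, since the sum of the letters increases at each jump. If $\gamma=A_i$ on $[t_{i-1},t_i)$, its \emph{weight} for a continuous path $x$ in $\bbr^m$ is
\[
x(\gamma)=\sum_i\big(x(t_i)-x(t_{i-1})\big)_{A_i}.
\]
Thus
\begin{equation}\label{osc}
|x(\gamma)|\le C\,\omega(x;s,t),\qquad \omega(x;s,t):=\sup_{s\le u,u'\le t}|x(u)-x(u')|.
\end{equation}
All maxima over routes below are attained, by compactness. A route on an empty interval has weight $0$.

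Let $N(t)=\sum_{i=1}^t e_{X_i}$ be the vector of letter counts, interpolated linearly between integer times. Let $V_n^k=R_n^1+\cdots+R_n^k$ and $V_n=(V_n^1,\dots,V_n^d)$. Greene's theorem \cite{Gr}, in the form given in \cite[Theorem 3.1]{HL2}, states that
\begin{equation}\label{greene}
V_n^k=\max\{N(\gamma):\gamma\text{ is a $k$-route on }[0,n)\}.
\end{equation}
In \cite{HL2} the jump times are integers. This makes no difference: on each $[i-1,i)$, a route can be replaced by the best value which it takes there, without loss of weight.

Call a $k$-set $A$ \emph{heavy} if $\pi_A$ takes its largest possible value $\rho_k=\pi_1^*+\cdots+\pi_k^*$, and call a route heavy if all its values are. List the letters as $\tau(1),\dots,\tau(m)$ by decreasing stationary probability, putting the larger letter first in case of a tie. Then
\[
B_k=\{\tau(1),\dots,\tau(k)\}
\]
is the greatest heavy $k$-set for $\preceq$. The linear map $Tx=(x_{B_1},\dots,x_{B_d})$ is a bijection from $H$ onto $\bbr^d$, and $T\pi=\rho:=(\rho_1,\dots,\rho_d)$.

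Fix a continuous path $x$. Let $F_k(t)$ be the maximal weight of a heavy $k$-route on $[0,t)$. Let $F_k^-(t)$ be the same maximum over the heavy routes which never take the value $B_k$, with $F_k^-=-\infty$ if $B_k$ is the only heavy $k$-set. Put
\[
F=(F_1,\dots,F_d),\qquad \Delta(t)=\min_{1\le k\le d}\big(F_k(t)-F_k^-(t)\big)\in[0,\infty].
\]
Our first lemma shows that when the gap $\Delta$ is large, $F$ has the same increments as $Tx$.

\begin{lemma}\label{gap}
Let $0\le s<u\le t$ and $\omega=\omega(x;s,t)$.
\begin{enumerate}
\item[(i)] $|F(t)-F(s)|\le C\omega$.
\item[(ii)] If a heavy $k$-route $\gamma$ on $[0,u)$ satisfies $\gamma(s)\ne B_k$ and $x(\gamma)\ge F_k(u)-\eta$, then $\Delta(t)\le\eta+C\omega$.
\item[(iii)] If $F(u)\ne F(s)+T(x(u)-x(s))$, then $\Delta(t)\le C\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), restrict or prolong an optimal route and use \eqref{osc}. In (ii), follow $\gamma$ up to time $s$ and keep the value $\gamma(s)$ until time $t$. This route avoids $B_k$, and its weight is at least $x(\gamma)-C\omega\ge F_k(t)-\eta-C\omega$. For (iii), prolonging by $B_k$ gives $F_k(u)\ge F_k(s)+(x(u)-x(s))_{B_k}$. Equality holds if an optimal route for $F_k(u)$ equals $B_k$ at time $s$, because it then stays there. Otherwise (ii) applies with $\eta=0$.
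\end{proof}

Optimal routes for different $k$ need not be nested at a given time. The next lemma shows that nesting can be arranged on a last interval on which no jumps are allowed. For a heavy set $A$, let $M_A(s)$ be the maximal weight of a heavy $|A|$-route on $[0,s)$ all of whose values are $\preceq A$. The proof is the augmenting path argument familiar from discrete convex analysis (see \cite{Mu}).

\begin{lemma}\label{nest}
Let $s\ge0$ and $\xi\in\bbr^m$. There are heavy sets $A_1\subset\cdots\subset A_d$ such that $A_k$ maximizes $M_A(s)+\xi_A$ among the heavy $k$-sets.
\end{lemma}

\begin{proof}
We show that if $A$ and $A'$ are heavy, of sizes $k$ and $k+1$, then for some $b\in A'\setminus A$ the sets $A\cup\{b\}$ and $A'\setminus\{b\}$ are heavy and
\begin{equation}\label{exchange}
M_{A\cup\{b\}}(s)+M_{A'\setminus\{b\}}(s)\ge M_A(s)+M_{A'}(s).
\end{equation}
When $A$ and $A'$ are maximizers, \eqref{exchange} implies that $A\cup\{b\}$ is one too. The lemma then follows by induction on $k$.

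Let $D=\{a:\pi_a>\pi^*_{k+1}\}$ and $E=\{a:\pi_a=\pi^*_{k+1}\}$. A set of size $k$ or $k+1$ is heavy exactly when it lies between $D$ and $D\cup E$. The letters of $D$ add the same amount to every weight and do not affect the order $\preceq$. We may therefore discard the letters outside $E$, and assume that all sets are heavy. We may also assume that $s>0$.

Choose optimal routes for $M_A(s)$ and $M_{A'}(s)$, and a subdivision $0=t_0<\cdots<t_p=s$ containing their jump times. Form a network whose vertices are the pairs $(i,a)$, where $0\le i\le p$ and $a$ is a letter. The horizontal edge $(i-1,a)\to(i,a)$ has capacity $1$ and reward $x_a(t_i)-x_a(t_{i-1})$. The vertical edge $(i,a)\to(i,a+1)$ has infinite capacity and reward $0$. For a set of letters $S$, an \emph{$S$-flow} is a nonnegative integer flow, within the capacities, with supply $|S|$ at $(0,1)$ and demand $1$ at each $(p,a)$, $a\in S$.

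Given an $S$-flow, let $S_i$ be the set of letters whose $i$th horizontal edge is used, and let $S_{p+1}=S$. Conservation means that $|S_i|=|S|$ and that the vertical edge leaving $(i,a)$ carries
\[
|S_i\cap[1,a]|-|S_{i+1}\cap[1,a]|\quad(i\ge1),\qquad |S|-|S_1\cap[1,a]|\quad(i=0).
\]
Hence $S$-flows correspond exactly to chains $S_1\preceq\cdots\preceq S_p\preceq S$, and the reward of a flow is the weight of the corresponding route.

Let $\alpha$ and $\beta$ be the $A$-flow and the $A'$-flow of our two routes. Keep the edges where $\beta>\alpha$, reverse those where $\beta<\alpha$, and delete the others. On this directed graph, $|\beta-\alpha|$ is a flow with supply $1$ at $(0,1)$, and with demands only at the vertices $(p,b)$, $b\in A'\setminus A$. No flow leaves the set of vertices reachable from $(0,1)$, so this set contains such a vertex $(p,b)$. Let $\chi$ be the signed indicator of a simple path from $(0,1)$ to $(p,b)$. On every edge, $\alpha+\chi$ and $\beta-\chi$ lie between $\alpha$ and $\beta$. They are therefore an $(A\cup\{b\})$-flow and an $(A'\setminus\{b\})$-flow. Their total reward is that of $\alpha$ and $\beta$, which proves \eqref{exchange}.
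\end{proof}

\section{Brownian Functionals}

Let $W$ be a centered Brownian motion in $\bbr^m$ whose covariance matrix is the asymptotic covariance matrix of the letter counts, namely
\begin{equation}\label{sigma}
\Sigma=\Pi G+G^\top\Pi-\Pi-\pi\pi^\top,
\end{equation}
where $\Pi=\operatorname{diag}(\pi)$ and $G=(I-P+\mathbf 1\pi^\top)^{-1}$. All we use here is that $W$ takes its values in $H$ and that $\Sigma$ is positive definite on $H$, as will be checked in Lemma \ref{chain}. From now on, $F$, $\Delta$ and $M_A$ refer to the path $W$. The vector $F(1)$ is the limit in law of $(V_n-n\rho)/\sqrt n$ found in \cite{HL2}.

The following estimate is the main step of the paper. Up to logarithms, locating $F(1)$ within $r$ costs $r^d$, and making the gap smaller than $r$ costs one more factor $r$.

\begin{proposition}\label{key}
For all $y\in\bbr^d$ and $r>0$,
\[
\bbp\big(|F(1)-y|\le r,\ \Delta(1)\le r\big)\le C\,r^m\log^\kappa(e+1/r).
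\]
\end{proposition}

\begin{proof}
We may assume that $r\le1/4$. Put $L=\log(1/r)$, $Q=\lfloor\log_2(r^{-2})\rfloor$ and $s_i=1-2^{-i}$. Outside an event of probability at most $C(Q+1)e^{-cL^2}\le Cr^m$,
\begin{equation}\label{good}
\omega(W;s_i,1)\le L2^{-i/2}\qquad\text{for all }0\le i\le Q.
\end{equation}

\emph{The cost of an interval without jumps.} Let $K$ be a large constant. For $0\le i<j\le Q$, put $\eta=KL2^{-j/2}$, and let $E_{i,j}$ be the event that both of the following hold.
\begin{enumerate}
\item[(a)] There are heavy sets $A_1\subset\cdots\subset A_d$, with $|A_k|=k$, such that
\[
\big|M_{A_k}(s_i)+(W(s_j)-W(s_i))_{A_k}-y_k\big|\le\eta\qquad\text{for all }k.
\]
\item[(b)] There are distinct sets $A,A'$ of the same size such that
\[
(W(s_j)-W(t))_{A'}-(W(s_j)-W(t))_{A}\le\eta\qquad\text{for all }t\in[s_i,s_j].
\]
\end{enumerate}
If $(\mathcal F_t)$ is the filtration of $W$, then $E_{i,j}\in\mathcal F_{s_j}$. Let $s$ be the midpoint of $[s_i,s_j]$. Each half of this interval has length at least $2^{-i-2}$.

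For nested sets as in (a), the map $\xi\mapsto(\xi_{A_k})_{k\le d}$ is a bijection from $H$ onto $\bbr^d$. The image of $W(s)-W(s_i)$ under this map thus has a density bounded by $C2^{id/2}$. So, given $\mathcal F_{s_i}$ and the increments of $W$ on $[s,s_j]$, condition (a) has probability at most $C(\eta2^{i/2})^d$.

Condition (b), restricted to $t\in[s,s_j]$, involves only these increments. Read backwards in time, it requires one of finitely many nondegenerate real Brownian motions to stay below $\eta$ for a time at least $2^{-i-2}$. By the reflection principle, this has probability at most $C\eta2^{i/2}$. As $d+1=m$,
\begin{equation}\label{run}
\bbp(E_{i,j}\mid\mathcal F_{s_i})\le CL^m2^{-m(j-i)/2}.
\end{equation}

\emph{Finding such intervals.} Suppose that \eqref{good} holds, that $|F(1)-y|\le r$, and that $\Delta(1)\le r$. Choose optimal routes $\gamma_1,\dots,\gamma_d$ for $F_1(1),\dots,F_d(1)$. Choose also an index $k_0$ and a heavy $k_0$-route $\gamma_0$ which avoids $B_{k_0}$ and satisfies $W(\gamma_0)\ge F_{k_0}(1)-r$. Let $\mathcal I$ be the set of $i\in\{0,\dots,Q-1\}$ for which one of these $m$ routes jumps in $[s_i,s_{i+1})$. Then $|\mathcal I|\le m^3$. Split $\{0,\dots,Q-1\}\setminus\mathcal I$ into maximal runs of consecutive integers. We claim that $E_{i,j}$ occurs for each run $\{i,\dots,j-1\}$.

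All $m$ routes are constant on $[s_i,s_j)$. Put
\[
\Phi_k=\max\big\{M_A(s_i)+(W(s_j)-W(s_i))_A:\ A\text{ heavy},\ |A|=k\big\}.
\]
This is at most $F_k(s_j)$, and at least the weight of $\gamma_k$ on $[0,s_j)$. By \eqref{osc}, \eqref{good} and Lemma \ref{gap}(i), it follows that $|\Phi_k-F_k(1)|\le CL2^{-j/2}$. By Lemma \ref{nest}, the maxima $\Phi_k$ are attained at nested sets. Since $r\le2^{-j/2}$, this gives (a).

For (b), take $A=\gamma_0(s_i)$ and $A'=B_{k_0}$. Given $t\in[s_i,s_j]$, follow $\gamma_0$ until time $t$ and then jump to $B_{k_0}$. The new route is heavy, so its weight exceeds that of $\gamma_0$ by at most $r$. The interval $[s_j,1)$ contributes at most $CL2^{-j/2}$, in absolute value, to the difference of the two weights. This gives (b), and the claim follows.

\emph{Summation.} Fix a deterministic set $\mathcal I$ with at most $m^3$ elements. Its complement has at most $m^3+1$ runs, of total length at least $Q-m^3$. By \eqref{run} and successive conditioning, the probability that $E_{i,j}$ occurs for all these runs is at most
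\[
(CL^m)^{m^3+1}\,2^{-m(Q-m^3)/2}\le CL^{\kappa}r^m.
\]
There are at most $(Q+1)^{m^3}\le CL^{m^3}$ such sets $\mathcal I$, and a union bound finishes the proof.
\end{proof}

Let $\varphi_u$ be the Gaussian density of $TW(u)$ on $\bbr^d$. For $0<u\le1$, put
\[
g_u(y)=\bbe\,\varphi_u\big(y-F(1-u)\big).
\]
This is the density of $F(1-u)+T(W(1)-W(1-u))$.

\begin{proposition}\label{density}
The vector $F(1)$ has a continuous density $g$, and
\begin{align}
\|g_u-g\|_\infty&\le C\sqrt u\,\log^\kappa(e/u),\label{gu}\\
|g(y)-g(y')|&\le C|y-y'|\log^\kappa\big(e+1/|y-y'|\big),\label{modulus}\\
g(y)&\le Ce^{-c|y|^2}.\label{tail}
\end{align}
\end{proposition}

\begin{proof}
Let $u\le1/2$, $L=\log(e/u)$ and $F'=F(1-2u)+T(W(1-u)-W(1-2u))$. Then $g_u-g_{2u}=\bbe D$, where
\[
D(y)=\varphi_u(y-F(1-u))-\varphi_u(y-F').
\]
We always have $|D|+\sqrt u\,|\nabla D|\le Cu^{-d/2}$. Outside an event of probability $Ce^{-cL^2}$, we also have $\omega(W;1-2u,1)\le L\sqrt u$, and Lemma \ref{gap} then gives the following, for a suitable constant $K$. If $\Delta(1)>KL\sqrt u$, then $D$ vanishes identically. If $|F(1)-y|>KL\sqrt u$, then both arguments of $\varphi_u$ have norm at least $L\sqrt u$, and the bound on $D$ and $\nabla D$ at $y$ gains a factor $e^{-cL^2}$. Proposition \ref{key}, with $r=KL\sqrt u$, bounds the probability of the remaining case. Hence
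\begin{align}
\|g_u-g_{2u}\|_\infty+\sqrt u\,\|\nabla g_u-\nabla g_{2u}\|_\infty
&\le Cu^{-d/2}\big(u^{m/2}L^\kappa+e^{-cL^2}\big)\nonumber\\
&\le C\sqrt u\,L^\kappa.\label{step}
\end{align}

Thus, for each $u\in(0,1]$, the sequence $(g_{2^{-i}u})_{i\ge0}$ converges uniformly. The corresponding laws converge weakly to that of $F(1)$. So the limit is a bounded continuous density $g$ of $F(1)$, and summing \eqref{step} gives \eqref{gu}.

Since $g_1=\varphi_1$, \eqref{step} also gives $\|\nabla g_u\|_\infty\le C\log^\kappa(e/u)$ for $u=2^{-i}$. If $0<|y-y'|\le1$, choose such a $u$ with $u\le|y-y'|^2<2u$. Then \eqref{modulus} follows from \eqref{gu}. If $|y-y'|>1$, it follows from the boundedness of $g$.

Finally, by \eqref{modulus}, $g\ge g(y)/2$ on a ball around $y$ of radius $c\,g(y)^2\le1$. Therefore $g(y)^{2d+1}\le C\,\bbp(|F(1)|\ge|y|-1)$. Since $|F(1)|\le C\omega(W;0,1)$, this proves \eqref{tail}.
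\end{proof}

To pass from sums of rows to rows, define
\begin{equation}\label{deff}
f(x)=g(x_1,\ x_1+x_2,\ \dots,\ x_1+\cdots+x_d),\qquad x\in H.
\end{equation}
This is a probability density with respect to $dx_1\cdots dx_d$. Consider also the open cone
\[
\mathcal C=\{x\in H:\ x_k>x_{k+1}\text{ whenever }\pi_k^*=\pi_{k+1}^*\}.
\]

\begin{lemma}\label{positive}
The density $f$ is positive on $\mathcal C$.
\end{lemma}

\begin{proof}
Fix $x\in\mathcal C$, define $v\in H$ by $v_{\tau(k)}=x_k$, and let $y=Tv$, so that $f(x)=g(y)$. There is a $\delta>0$ such that $v_A\le y_k-\delta$ for every $k$ and every heavy $k$-set $A\ne B_k$. Suppose that $\sup_{t\le1}|W(t)-tv|\le\eta$. A heavy $k$-route with $\gamma(1/2)\ne B_k$ then has weight at most $y_k-\delta/2+C\eta$, while the constant route $B_k$ has weight at least $y_k-C\eta$. So, if $\eta$ is small enough,
\begin{equation}\label{linear}
F(1)=F(1/2)+T\xi,\qquad \xi:=W(1)-W(1/2).
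\end{equation}
Let $\mathcal A$ be the event that $|W(t)-tv|\le\varepsilon$ on $[0,1/2]$ and $|W(t)-W(1/2)-(2t-1)\xi|\le\varepsilon$ on $[1/2,1]$. It has positive probability, and $\xi$ is independent of $(\mathbf 1_{\mathcal A},F(1/2))$. On $\mathcal A$, $|F(1/2)-y/2|\le C\varepsilon$. If in addition $|F(1/2)+T\xi-y|\le\varepsilon$, then $|\xi-v/2|\le C\varepsilon$, and so $\sup_{t\le1}|W(t)-tv|\le C\varepsilon$. For $\varepsilon$ small, \eqref{linear} then holds. Hence, for every Borel subset $S$ of the ball of radius $\varepsilon$ around $y$,
\[
\bbp(F(1)\in S)\ge\int_S\bbe\big[\mathbf 1_{\mathcal A}\,\varphi_{1/2}(z-F(1/2))\big]\,dz.
\]
The integrand is continuous and positive, so $g(y)>0$.
\end{proof}

\section{Finite Markovian Alphabet}

We return to a chain $(X_n)_{n\ge0}$ satisfying \eqref{hyp}, and write $\bbp_a$ for its law when $X_0=a$. The facts about letter counts which we need are classical. The local theorem goes back to Kolmogorov \cite{Ko}, and the spectral method to Nagaev \cite{Na}. We include the argument to show where \eqref{hyp} is used.

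\begin{lemma}\label{chain}
We have $\Sigma\mathbf 1=0$, and $\Sigma$ is positive definite on $H$. For all letters $a,b$, all integers $\ell\ge1$, all $z>0$ and all $w\in\bbz^d$,
\begin{gather}
\bbp_a\big(|N(\ell)-\ell\pi|>z\sqrt\ell\big)\le Ce^{-cz^2},\label{azuma}\\
\big|\bbp_a(TN(\ell)=w,\ X_\ell=b)-\pi_b\,\varphi_\ell(w-\ell\rho)\big|\le C\ell^{-m/2}.\label{llt}
\end{gather}
\end{lemma}

\begin{proof}
Given $u\in\bbr^m$, solve $h-Ph=u-\langle u,\pi\rangle\mathbf 1$. Then
\[
\langle u,N(\ell)-\ell\pi\rangle=\sum_{i=1}^\ell\big(h(X_i)-Ph(X_{i-1})\big)+Ph(X_0)-Ph(X_\ell).
\]
The sum is a martingale with bounded increments, so Azuma's inequality gives \eqref{azuma}. Moreover, $u^\top\Sigma u=\sum_{a,b}\pi_ap_{ab}(h(b)-Ph(a))^2$, which vanishes if $u$ is constant. Conversely, if it vanishes, then $Ph$ takes the same value at any two letters with a common successor. By \eqref{hyp}, $Ph$ is constant, and then so are $h$ and $u$.

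For $\theta$ in the torus dual to $\bbz^d$, let $P_\theta=(p_{ab}e^{i\langle\theta,Te_b\rangle})$, so that
\[
(P_\theta^\ell)_{ab}=\bbe_a\big[e^{i\langle\theta,TN(\ell)\rangle};X_\ell=b\big].
\]
Suppose that $P_\theta h=\zeta h$, with $|\zeta|=1$ and $h\ne0$. Then $|h|\le P|h|$, so $|h|$ is constant. Equality in the triangle inequality gives
\begin{equation}\label{phase}
e^{i\langle\theta,Te_b\rangle}h(b)=\zeta h(a)\qquad\text{whenever }p_{ab}>0.
\end{equation}
By \eqref{hyp}, $h$ is constant, so $e^{i\langle\theta,Te_b\rangle}=\zeta$ for all $b$. Now $Te_{\tau(m)}=0$, and the other vectors $Te_b$ form a basis of $\bbz^d$. Thus $\zeta=1$ and $\theta=0$. It follows that $P$ is aperiodic, and that $P_\theta^\ell$ decays exponentially, uniformly outside any neighborhood of $\theta=0$.

Near $0$, perturbation of the simple eigenvalue $1$ gives
\begin{gather*}
(P_\theta^\ell)_{ab}=\zeta(\theta)^\ell\big(\pi_b+O(|\theta|)\big)+O(e^{-c\ell}),\\
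\log\zeta(\theta)=i\langle\theta,\rho\rangle-\tfrac12\theta^\top T\Sigma T^\top\theta+O(|\theta|^3).
\end{gather*}
There, $(P_\theta^\ell)_{ab}$ differs from the Fourier transform of $\pi_b\varphi_\ell(\cdot-\ell\rho)$ by at most $C(|\theta|+\ell|\theta|^3)e^{-c\ell|\theta|^2}+Ce^{-c\ell}$. The integral of this bound is $O(\ell^{-(d+1)/2})$, and Fourier inversion gives \eqref{llt}.
\end{proof}

Next we couple the chain with $W$, using the following result \cite[Theorem 1]{BS}. Let $S$ be a continuous process in $\bbr^m$, with $S(0)=0$, which is cut at increasing random times, starting from time $0$, into iid pieces (a piece consists of a duration and a path of increments). Suppose that the duration of a piece and the maximal displacement within it have a finite exponential moment. Then $S$ can be defined together with a centered Brownian motion $W$ so that, for some vector $\mu$ and some positive constants $C,c$,
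\[
\bbp\Big(\sup_{u\le t}|S(u)-u\mu-W(u)|\ge C\log t+z\Big)\le Ce^{-cz},\qquad t\ge1,\ z>0.
\]
Given $X_0=a$, we apply this to $S=N$, cut at the returns to $a$. The law of large numbers and the central limit theorem identify $\mu$ as $\pi$, and the covariance of $W$ as $\Sigma$. Mixing over $a$ gives a coupling for any initial law.

From now on $L=\log n$, and $n$ is larger than a constant depending on $P$. Let $\mathcal E$ be the event that, for all $0\le s\le t\le n$,
\[
|N(t)-t\pi-W(t)|\le L^2\qquad\text{and}\qquad|W(t)-W(s)|\le L\sqrt{1+t-s}.
\]
The coupling, together with a union bound over intervals with integer endpoints, gives $\bbp(\mathcal E^c)\le Ce^{-cL^2}$. This is smaller than any negative power of $n$.

For an integer $t$, let $U_k(t)$ be the maximum of $N(\gamma)$ over the $k$-routes on $[0,t)$, heavy or not, all of whose values are $\preceq B_k$. Put $U=(U_1,\dots,U_d)$.

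\begin{lemma}\label{compare}
On $\mathcal E$, for all integers $0\le t\le n$,
\begin{equation}\label{close}
|U(t)-t\rho-F(t)|\le CL^2,\qquad |V_n-n\rho-F(n)|\le CL^2.
\end{equation}
Moreover, let $\gamma$ be an optimal route for $U_k(t)$, or for $V_n^k$ with $t=n$. If $n/2\le s<t$ and $\gamma$ does not take the value $B_k$ on $[0,s]$, then, on $\mathcal E$,
\begin{equation}\label{smallgap}
\Delta(n)\le CL^2+CL\sqrt{n-s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be the total time which $\gamma$ spends at sets that are not heavy. Replace each such value by the last heavy value preceding it, or by the first heavy value of $\gamma$ if none precedes it. This defines a heavy route $\bar\gamma$. (If $\gamma$ is never heavy, take $\bar\gamma=B_k$.) The two routes differ on at most $m^2$ intervals, of total length $z$, so $|W(\gamma)-W(\bar\gamma)|\le CL\sqrt{1+z}$.

Choose $\delta>0$, depending only on $\pi$, such that $\pi_A\le\rho_k-\delta$ whenever the $k$-set $A$ is not heavy. Every heavy route competes with $\gamma$, and hence
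\begin{align*}
t\rho_k+F_k(t)-CL^2\le N(\gamma)&\le t\rho_k-\delta z+W(\bar\gamma)+CL\sqrt{1+z}+CL^2\\
&\le t\rho_k-\delta z/2+W(\bar\gamma)+CL^2.
\end{align*}
Since $W(\bar\gamma)\le F_k(t)$, this proves \eqref{close}, and also
\begin{equation}\label{light}
z\le CL^2,\qquad W(\bar\gamma)\ge F_k(t)-CL^2.
\end{equation}
As $z<n/2\le s$, the route $\gamma$ is heavy at some time in $[0,s]$. If it avoids $B_k$ on that interval, then $\bar\gamma(s)\ne B_k$, and Lemma \ref{gap}(ii) gives \eqref{smallgap}.
\end{proof}

We now force the routes to stay at $B_k$ on longer and longer intervals near the end of the word. Put
\[
\ell_0=\lceil L^3\rceil,\qquad \ell_j=2^j\ell_0,\qquad t_j=n-\ell_j,\qquad r_j=L^2\sqrt{\ell_j},
\]
for $0\le j\le J$, where $J$ is defined by $n/4<\ell_J\le n/2$. Then $J\le CL$, and $\ell_0+L\sqrt{\ell_j}=o(r_j)$ uniformly in $j$.

The last $\ell_0$ letters are left free, since an optimal route may finish at a set which is not heavy. Let $Y_k$ be the maximum of $N(\gamma)$ over the $k$-routes on $[t_0,n)$ all of whose values are $\succeq B_k$. Then $Y=(Y_1,\dots,Y_d)$ satisfies $|Y|\le C\ell_0$. Define
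\[
Z_j=T\big(N(t_0)-N(t_j)\big)+Y,\qquad V^{(j)}=U(t_j)+Z_j.
\]
These vectors have integer coordinates, by the observation following \eqref{greene}. The vector $Z_j$ depends only on the letters after time $t_j$. Let $q_j^a(w)$ be the probability that $Z_j=w$ when the chain is at $a$ at time $t_j$. We claim that
\begin{align}
|q_j^a(w)-\varphi_{\ell_j}(w-\ell_j\rho)|&\le C(\ell_0/\ell_j)^{m/2}&&\text{for all }w\in\bbz^d,\label{q1}\\
q_j^a(w)&\le Ce^{-cL^2}&&\text{if }|w-\ell_j\rho|>r_j/2.\label{q2}
\end{align}
Indeed, \eqref{q2} follows from \eqref{azuma} and $|Y-\ell_0\rho|\le r_j/4$. The bound \eqref{q1} is trivial for $j=0$. For $j\ge1$, put $\ell=\ell_j-\ell_0\ge\ell_j/2$. The Markov property at time $t_0$ and \eqref{llt} give
\[
q_j^a(w)=\sum_{b,w'}\pi_b\,q_0^b(w')\,\varphi_\ell(w-w'-\ell\rho)+O(\ell_j^{-m/2}).
\]
The weights $\pi_bq_0^b(w')$ add up to $1$, and they vanish unless $|w'|\le C\ell_0$. Since $\|\nabla\varphi_u\|_\infty+\|\partial_u\varphi_u\|_\infty\le Cu^{-m/2}$ for $u\ge1$, the left side of \eqref{q1} is at most $C\ell_0\ell_j^{-m/2}$. As $m\ge2$, the claim follows.

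Fix $v\in\bbz^d$, and put $y=v-n\rho$. By Proposition \ref{key} and Brownian scaling, the events
\[
\mathcal B_j=\{|F(n)-y|\le r_j,\ \Delta(n)\le r_j\}
\]
satisfy
\begin{equation}\label{Bj}
\bbp(\mathcal B_j)\le CL^\kappa(\ell_j/n)^{m/2}.
\end{equation}
The powers of $\ell_j$ in \eqref{q1} and \eqref{Bj} cancel, so every scale will contribute the same error. We compare
\[
p_j=\bbp(V^{(j)}=v)\quad\text{with}\quad h_j=\bbe\,\varphi_{\ell_j}(y-F(t_j))=n^{-d/2}g_{\ell_j/n}(y/\sqrt n).
\]

\emph{The smallest scale.} Concatenating routes shows that $V_n^k\ge U_k(t_0)+Y_k$. Suppose that $\mathcal E$ holds and that an optimal route $\gamma$ for $V_n^k$ takes the value $B_k$ on $[0,t_0]$. By \eqref{light}, $\gamma$ is heavy at some time in $(t_0,n)$, and its value there must again be $B_k$. Hence $\gamma(t_0)=B_k$, and $V_n^k=U_k(t_0)+Y_k$.

So, on $\mathcal E$, if $V_n\ne V^{(0)}$ then \eqref{smallgap} applies with $s=t_0$, and $\Delta(n)\le r_0$. Also, by \eqref{close} and Lemma \ref{gap}(i), both $V_n-n\rho$ and $V^{(0)}-n\rho$ are within $C\ell_0\le r_0$ of $F(n)$. Thus, if exactly one of $V_n$ and $V^{(0)}$ equals $v$, then $\mathcal B_0\cup\mathcal E^c$ occurs. Therefore
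\begin{equation}\label{bottom}
|\bbp(V_n=v)-p_0|\le CL^\kappa n^{-m/2}.
\end{equation}

\emph{The intermediate scales.} Let $0\le j<J$, and put
\[
U'=U(t_{j+1})+T\big(N(t_j)-N(t_{j+1})\big),\quad F'=F(t_{j+1})+T\big(W(t_j)-W(t_{j+1})\big).
\]
Then $V^{(j+1)}=U'+Z_j$. Writing $q$ for $q_j^{a}$ with $a=X_{t_j}$, we have $p_j-p_{j+1}=\bbe D$ and $h_j-h_{j+1}=\bbe\widetilde D$, where
\begin{align*}
D&=q(v-U(t_j))-q(v-U'),\\
\widetilde D&=\varphi_{\ell_j}(y-F(t_j))-\varphi_{\ell_j}(y-F').
\end{align*}
The first identity uses only the law of the chain, and the second only the law of $W$. No joint Markov property of the coupling is needed.

Both $D$ and $\widetilde D$ are bounded by a constant. On $\mathcal E$, by \eqref{close},
\begin{equation}\label{args}
\begin{split}
v-U(t_j)-\ell_j\rho&=y-F(t_j)+O(L^2),\\
v-U'-\ell_j\rho&=y-F'+O(L^2),
\end{split}
\end{equation}
and both $F(t_j)$ and $F'$ are within $CL\sqrt{\ell_j}$ of $F(n)$. There are three cases on $\mathcal E$.

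First, suppose that $\Delta(n)>r_j$. Lemma \ref{gap}(iii) gives $F(t_j)=F'$. By \eqref{smallgap}, an optimal route for $U_k(t_j)$ reaches $B_k$ by time $t_{j+1}$, and it then stays there. This gives $U_k(t_j)\le U'_k$, and the reverse inequality always holds. Hence $D=\widetilde D=0$.

Second, suppose that $|F(n)-y|>r_j$. The left sides of \eqref{args}, as well as $y-F(t_j)$ and $y-F'$, then have norm greater than $r_j/2$. By \eqref{q2} and the decay of $\varphi_{\ell_j}$, we get $|D|+|\widetilde D|\le Ce^{-cL^2}$.

In the remaining case $\mathcal B_j$ occurs. Here \eqref{q1}, \eqref{args} and the bound on $\nabla\varphi_{\ell_j}$ give $|D-\widetilde D|\le C(\ell_0/\ell_j)^{m/2}$.

Taking expectations and using \eqref{Bj}, we obtain
\begin{align}
|(p_j-h_j)-(p_{j+1}-h_{j+1})|&\le C(\ell_0/\ell_j)^{m/2}\,\bbp(\mathcal B_j)+Ce^{-cL^2}\nonumber\\
&\le CL^\kappa n^{-m/2}.\label{middle}
\end{align}

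\emph{The largest scale.} The first line of \eqref{args} also holds for $j=J$. Since $\ell_J>n/4$, it combines with \eqref{q1} to give
\begin{equation}\label{top}
|p_J-h_J|\le C(\ell_0/n)^{m/2}+C\,\bbp(\mathcal E^c)\le CL^\kappa n^{-m/2}.
\end{equation}

Adding \eqref{bottom}, \eqref{top} and the $J$ bounds \eqref{middle} yields $|\bbp(V_n=v)-h_0|\le CL^\kappa n^{-m/2}$. By \eqref{gu} with $u=\ell_0/n$, we conclude that
\begin{equation}\label{final}
\sup_{v\in\bbz^d}\Big|\bbp(V_n=v)-n^{-d/2}g\Big(\frac{v-n\rho}{\sqrt n}\Big)\Big|\le CL^\kappa n^{-m/2}.
\end{equation}
Since $g$ is bounded, enlarging $C$ extends this to all $n\ge2$.

Taking partial sums is a bijection from $\Lambda_n=\{\lambda\in\bbz^m:\sum_k\lambda_k=n\}$ onto $\bbz^d$, so \eqref{final} is a statement about $R_n$ and $f$. It also shows that $f$ vanishes outside $\mathcal C$. Indeed, suppose that $\pi_k^*=\pi_{k+1}^*$ and $x_k<x_{k+1}$. For large $n$, the points of $\Lambda_n$ nearest to $n\pi^*+\sqrt n\,x$ are not partitions, and so $f(x)=0$. The case $x_k=x_{k+1}$ follows by continuity. Together with Proposition \ref{density} and Lemma \ref{positive}, this proves our main result.

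\begin{theorem}\label{main}
Let $(X_n)_{n\ge0}$ be a Markov chain on $m\ge2$ ordered letters, with any initial law, and suppose that $P$ and $PP^\top$ are irreducible. There are constants $C=C(P)$ and $\kappa=\kappa(m)$ such that, for all $n\ge2$,
\begin{equation}\label{mainbound}
\sup_{\lambda\in\Lambda_n}\left|n^{(m-1)/2}\,\bbp(R_n=\lambda)-f\Big(\frac{\lambda-n\pi^*}{\sqrt n}\Big)\right|\le C\,\frac{(\log n)^\kappa}{\sqrt n}.
\end{equation}
Here $f$ is the probability density \eqref{deff}. Its modulus of continuity is at most $C\varepsilon\log^\kappa(e+1/\varepsilon)$, it satisfies $f(x)\le Ce^{-c|x|^2}$ for some $c=c(P)>0$, and it is positive exactly on the cone $\mathcal C$.
\end{theorem}

In particular, the approximation in \eqref{mainbound} has \emph{relative} error $O((\log n)^\kappa/\sqrt n)$ as long as $(\lambda-n\pi^*)/\sqrt n$ stays in a compact subset of $\mathcal C$. Summing over shapes gives a bound in total variation, and a local theorem for the top row. Let $f_1(s)=\int g(s,y_2,\dots,y_d)\,dy_2\cdots dy_d$ be the density of $F_1(1)$, with $f_1=g$ if $m=2$. It is continuous, by Proposition \ref{density}.

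\begin{corollary}\label{tv}
Under the assumptions of Theorem \ref{main}, for all $n\ge2$,
\begin{align}
\sum_{\lambda\in\Lambda_n}\left|\bbp(R_n=\lambda)-n^{-(m-1)/2}f\Big(\frac{\lambda-n\pi^*}{\sqrt n}\Big)\right|&\le C\,\frac{(\log n)^\kappa}{\sqrt n},\label{tvbound}\\
\sup_{j\in\bbz}\left|\sqrt n\,\bbp(LI_n=j)-f_1\Big(\frac{j-n\pi^*_1}{\sqrt n}\Big)\right|&\le C\,\frac{(\log n)^\kappa}{\sqrt n}.\label{libound}
\end{align}
\end{corollary}

\begin{proof}
By \eqref{close} and \eqref{tail}, the points $v$ with $|v-n\rho|>L\sqrt n$ carry total mass at most $Ce^{-cL^2}$ for each of the two terms in \eqref{final}. There are $O((L\sqrt n)^d)$ other points, and summing \eqref{final} over them gives \eqref{tvbound}. Only $O((L\sqrt n)^{d-1})$ of them have $v_1=j$. Summing over these shows that $\sqrt n\,\bbp(LI_n=j)$ is within $CL^\kappa/\sqrt n$ of a Riemann sum, of mesh $n^{-1/2}$, for $f_1((j-n\pi_1^*)/\sqrt n)$. By \eqref{modulus} and \eqref{tail}, the error of this Riemann sum is at most $CL^\kappa/\sqrt n$.
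\end{proof}

Whenever the limiting law has been identified, these bounds apply with its known density. For two letters, the law is given in \cite[Theorem 3.1 and Remark 3.1]{HL1}, and we obtain the following local version of that theorem.

\begin{corollary}\label{binary}
Let $m=2$, $p_{12}=a>0$ and $p_{21}=b>0$, with $a+b<2$. For any initial law, \eqref{tvbound} and \eqref{libound} hold, with $\pi_1^*=\max(a,b)/(a+b)$ and $f(s,-s)=f_1(s)$. If $a\ne b$, then $f_1$ is the centered normal density with variance $ab(2-a-b)/(a+b)^3$. If $a=b$, then
\[
f_1(s)=\frac{16}{\sqrt{2\pi}}\Big(\frac a{1-a}\Big)^{3/2}s^2e^{-2as^2/(1-a)}\,\mathbf 1_{\{s\ge0\}}.
\]
\end{corollary}

Irreducible aperiodic cyclic chains satisfy \eqref{hyp}. For them, Kuperberg's conjecture is therefore true locally whenever it is true in law. The spectral description of the cases of convergence in law is due to Houdr\'e and Litherland \cite{HL2}.

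\begin{corollary}\label{cyclic}
Let $P$ be irreducible, aperiodic and cyclic. Suppose that
\[
\sigma^2=\frac1m\operatorname{Re}\frac{1+\mu}{1-\mu}
\]
is the same for all eigenvalues $\mu\ne1$ of $P$, as is always the case for $m\le3$. Then \eqref{mainbound} and \eqref{tvbound} hold with $\pi^*=(1/m,\dots,1/m)$ and with the traceless GUE eigenvalue density
\[
f(x)=c_{m,\sigma}\,e^{-|x|^2/(2\sigma^2)}\prod_{i<j}(x_i-x_j)^2\;\mathbf 1_{\{x_1\ge\cdots\ge x_m\}},\qquad x\in H,
\]
where $c_{m,\sigma}$ is the normalizing constant.
\end{corollary}

\begin{proof}
The Fourier basis diagonalizes both $P$ and $P^\top$. By \eqref{sigma}, the eigenvalues of $\Sigma$ on $H$ are the numbers $m^{-1}\operatorname{Re}((1+\mu)/(1-\mu))$. For $m=3$, the two eigenvalues $\mu\neq1$ are conjugate, so these numbers agree. Under the hypothesis, $\Sigma$ is $\sigma^2$ times the orthogonal projection onto $H$. Now $f$ depends only on $\pi$ and $\Sigma$. For iid uniform letters, $\sigma^2=1/m$ and $f$ is the stated density, by Johansson's theorem \cite[Theorem 1.6]{Jo}. The general case follows by scaling $W$.
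\end{proof}

\begin{Rem}
The exponent $1/2$ cannot be improved in general. For iid uniform binary letters, counting tableaux gives, for $0\le j\le n$ with $n-j$ even,
\[
\bbp(R_n^1-R_n^2=j)=\frac{(j+1)^2}{n+1}\binom{n+1}{(n-j)/2}2^{-n}.
\]
Let $s=j/(2\sqrt n)$ stay in a compact subset of $(0,\infty)$. By Stirling's formula, $\sqrt n$ times this probability is $f_1(s+1/(2\sqrt n))+O(1/n)$. The errors in \eqref{mainbound}, \eqref{tvbound} and \eqref{libound} are thus at least of order $n^{-1/2}$ in this case. We do not claim that the logarithmic factor is necessary, and we have not tried to minimize $\kappa$.
\end{Rem}

\begin{Rem}\label{degenerate}
The conclusion of Theorem \ref{main} can fail for an irreducible aperiodic chain if $PP^\top$ is reducible. Take
\[
P=\begin{pmatrix}0&1&0\\ 1/2&0&1/2\\ 1/2&0&1/2\end{pmatrix}.
\]
Here $\pi$ is uniform, and the counts of the letters $1$ and $2$ differ by at most one. Thus $W=(w,w,-2w)$ for a nondegenerate real Brownian motion $w$. With $\overline w=\max_{t\le1}w(t)$, the limit in law is
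\[
F(1)=\big(3\overline w-2w(1),\ 3\overline w-w(1)\big).
\]
By the reflection principle, the density of $(\overline w,w(1))$ jumps across the half-line $\{\overline w=0,\ w(1)<0\}$. So the limiting shape has no continuous density on $H$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BC} V.~Bally and L.~Caramellino. Convergence and regularity of probability laws by using an interpolation method. \emph{Ann. Probab.} 45 (2017). arXiv:1409.3118.

\bibitem{BS} E.~Bashtova and A.~Shashkin. Strong Gaussian approximation for cumulative processes. \emph{Stochastic Process. Appl.} 150 (2022). arXiv:2006.09583.

\bibitem{ChG} G.~P.~Chistyakov and F.~G\"otze. Distribution of the shape of Markovian random words. \emph{Probab. Theory Related Fields} 129 (2004), 18--36.

\bibitem{DH} C.~Deslandes and C.~Houdr\'e. On the rate of convergence of the shape of Young diagrams associated with random words. arXiv:2212.01630.

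\bibitem{FP} N.~Fournier and J.~Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16 (2010), 343--360.

\bibitem{Gr} C.~Greene. An extension of Schensted's theorem. \emph{Adv. Math.} 14 (1974), 254--265.

\bibitem{HK} C.~Houdr\'e and D.~Kidonakis. Markovian random words, a Gaussian random matrix model and beyond. arXiv:2610.12950.

\bibitem{HL1} C.~Houdr\'e and T.~J.~Litherland. Asymptotics for the length of the longest increasing subsequence of a binary Markov random word. arXiv:1110.1324.

\bibitem{HL2} C.~Houdr\'e and T.~J.~Litherland. On the limiting shape of Young diagrams associated with Markov random words. arXiv:1110.4570.

\bibitem{HT} C.~Houdr\'e and Z.~Talata. On the rate of approximation in finite-alphabet longest increasing subsequence problems. \emph{Ann. Appl. Probab.} 22 (2012). arXiv:0911.4917.

\bibitem{ITW} A.~R.~Its, C.~A.~Tracy and H.~Widom. Random words, Toeplitz determinants, and integrable systems.~I. In \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40, Cambridge University Press, 2001.

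\bibitem{Jo} K.~Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. \emph{Ann. of Math.} 153 (2001), 259--296.

\bibitem{Ko} A.~N.~Kolmogorov. A local limit theorem for classical Markov chains. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 13 (1949), 281--300.

\bibitem{Ku} G.~Kuperberg. Random words, quantum statistics, central limits, random matrices. \emph{Methods Appl. Anal.} 9 (2002). arXiv:math/9909104.

\bibitem{MR} F.~Merlev\`ede and E.~Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.} 20 (2015).

\bibitem{Mu} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, Philadelphia, 2003.

\bibitem{Na} S.~V.~Nagaev. Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.} 2 (1957), 378--406.

\bibitem{TW} C.~A.~Tracy and H.~Widom. On the distributions of the lengths of the longest monotone subsequences in random words. \emph{Probab. Theory Related Fields} 119 (2001), 350--380.

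\end{thebibliography}

\end{document}
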